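# Age Violation Exponents of Slotted ALOHA with Monotone Age-Dependent Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold-ALOHA, a source stays silent until its Age of Information (AoI) reaches a threshold, and then transmits with a fixed probability. We ask whether this is the best way to keep the age below a deadline, among all rules in which the transmission probability is a nondecreasing function of age, bounded away from one. We consider $n$ sources and a deadline of $Dn$ slots, where $D\to\infty$ and $D=O(n^{1/3})$, and find the leading term of the optimal exponent of the violation probability. If the guarantee must hold from arbitrary initial ages, after a recovery time between $Dn$ and $e^n$ slots, the exponent is $D\ln D$ and threshold-ALOHA attains it. At steady state, threshold-ALOHA reaches $2D\ln D$, but the optimum is $\kappa D^2/(2\ln D)$, where $\kappa=\sum_{j\ge1}(j-1)!/j^{j+1}\approx1.1577$. It is attained by an exponential ramp that levels off at half the deadline. We also find the exponent, with its constant, for every fixed number of thresholds. As a consequence, the shortest deadline that all sources meet simultaneously with high probability at steady state is asymptotic to $n\ln n/(2\ln\ln n)$ under threshold-ALOHA, and to $n\sqrt{\ln n\,\ln\ln n/\kappa}$ under the best monotone rule.

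**Index Terms:** Slotted ALOHA, threshold-ALOHA, Age of Information, age violation probability, bistability

## I. Introduction

Age of Information measures how old a receiver's latest knowledge of a source is [2]. On a random access channel, a source can track its own age from acknowledgements and use it to decide when to transmit. Threshold-ALOHA [4], [5] does this in the simplest way. Yavascan and Uysal [1] found its exact steady state and showed that it lowers the optimal average age from the $en$ of slotted ALOHA [3] to $1.4169n$.

A monitoring application often needs the age to stay below a deadline. This suggests making sources very aggressive as the deadline approaches. The double peak found in [1] is the obstacle. Aggressive old sources can sustain a congested regime, and past a certain point this regime takes over the steady state.

This paper asks how much protection against old age can be obtained before that happens, and whether a single step from silence to a fixed probability is the best way to obtain it. The answer depends on whether the network must be able to recover from congestion. For the average age, the corresponding choice in [1], between one peak and two, is worth $0.4\%$. For deadlines it changes the order of the exponent and the shape of the optimal rule.

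### A. Main Contributions

We study nondecreasing access rules that are bounded away from one, with a deadline of $Dn$ slots, where $D\to\infty$ and $D=O(n^{1/3})$. The *exponent* is the negative logarithm of the probability that a given source violates the deadline.

- We show that the optimal steady-state exponent of threshold-ALOHA is asymptotic to $2D\ln D$ (Theorem 1).
- For arbitrary initial ages and a recovery time between $Dn$ and $e^n$, we show that threshold-ALOHA is asymptotically optimal among monotone rules, with exponent $D\ln D$ (Theorem 2).
- At steady state, we show that the optimum over monotone rules is asymptotic to $\kappa D^2/(2\ln D)$ (Theorem 3).
- We find the steady-state optimum for each fixed number $L$ of thresholds (Theorem 4). One threshold already gives order $D^{3/2}\sqrt{\ln D}$ if sources below it transmit with probability $1/(3n)$ instead of staying silent.
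- For each class, we find the shortest deadline that all sources meet with high probability at steady state (Corollary 1).

| Class of rules | Steady-state exponent $\mathcal E(D)$ | Network-wide deadline divided by $n$ |
|---|---|---|
| Slotted ALOHA | $D/e$ | $e\ln n$ |
| Threshold-ALOHA | $2D\ln D$ | $\ln n/(2\ln\ln n)$ |
| $L$ thresholds | $C_LD(D\ln D)^{L/(L+1)}$ | $K_L(\ln n)^{\frac{L+1}{2L+1}}(\ln\ln n)^{-\frac{L}{2L+1}}$ |
| All monotone rules | $\kappa D^2/(2\ln D)$ | $\sqrt{\ln n\,\ln\ln n/\kappa}$ |

*Table I. Leading terms of the optimal performance in each class.*

The constants in Table I are
$$C_L=\frac{\left(2^L(L+1)/e\right)^{1/(L+1)}}{(2L+1)^2},\qquad K_L=C_L^{-\frac{L+1}{2L+1}}\Big(\frac{2L+1}{L+1}\Big)^{\frac L{2L+1}}.$$

### B. Related Work

Age-dependent access probabilities were formulated in [5] and analyzed there in the threshold case. The average age can be reduced further with collision feedback [6] or mini slots [7]. The age distribution in ordinary slotted ALOHA is studied in [8]. Attempt rates that grow exponentially with a function of age are used, with carrier sensing, in Fresh-CSMA [9].

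The bistability of ALOHA goes back to [10], and its exit times were studied by large deviations in [11]. We weigh the cost of entering a regime against the cost of leaving it, an idea from Freidlin–Wentzell theory [12]. We are not aware of an earlier converse for the violation probability that covers all monotone rules.

**Comparison to [1].** The pivot analysis of [1] gives a geometric tail when the scaled parameters are fixed and $n\to\infty$. At the parameters that minimize the average age, the resulting exponent is about $1.91D$. Here the parameters grow with the deadline, so estimates uniform in them are needed. The exact steady state from [1] provides these for Theorem 1. We have no such formula for general rules, and the other theorems do not use one.

**Comparison to [13], [14].** In these protocols a source transmits with probability one at a single age, and falls back to a lower probability if it fails. The network can then lock into a collision-free schedule. Such rules are not monotone, and our converses do not apply to them. Our results concern rules under which a source never becomes less insistent as it ages.

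Section II gives the model and Section III the exponents. Section IV treats the oldest source. Sections V and VI discuss the results and conclude. The longer proofs are in the appendices.

## II. System Model

We use the channel of [1]. There are $n$ sources, which generate updates at will. A slot is successful when exactly one source transmits. The age $A_i[t]$ of source $i$ equals $1$ if that source succeeded in slot $t-1$, and equals $A_i[t-1]+1$ otherwise.

A *monotone rule* is a nondecreasing function $p:\{1,2,\dots\}\to[0,1)$ whose limit satisfies $0<p(\infty)<1$. Given the past, the sources transmit independently, source $i$ with probability $p(A_i[t])$. The *load* is
$$G[t]=\sum_{i=1}^n p(A_i[t]).$$
We consider three classes:

- $\mathcal M$ contains all monotone rules.
- $\mathcal M_L$ contains those with at most $L$ jumps, which we call thresholds.
- $\mathcal T\subset\mathcal M_1$ contains the threshold-ALOHA rules $p(a)=\tau\mathbf 1\{a\ge\Gamma\}$.

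The age vector is a Markov chain. A long enough run of idle slots, followed by successes of sources $1,\dots,n$ in turn, leads from every state to one fixed state. This has probability bounded below uniformly in the starting state, so there is a unique stationary law $\pi$.

## III. Problem Definition and Analysis

For an integer deadline $d=Dn$ and a class $\mathcal C$ of rules, define
$$V(d)=\pi(A_1>d),\qquad E_{\mathcal C}=\sup_{p\in\mathcal C}\,[-\ln V(d)].$$
Rules may depend on $n$ and $d$. **All limits are taken along sequences with**
$$n\to\infty,\qquad D\to\infty,\qquad D=O(n^{1/3}).\tag{1}$$
Inequalities are understood to hold for large $n$. We write
$$h(a)=-\ln(1-p(a)),\qquad \beta=(1-p(1))^{n-1},\qquad \Lambda(d)=-\sum_{a\le d}\ln(1-\beta p(a)).$$
For slotted ALOHA, $V(d)=e^{-\Lambda(d)}$, and the maximum of $\Lambda(d)$ is asymptotic to $D/e$.

### A. Basic Estimates

We use four elementary facts.

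**(F1)** If $j$ given sources each transmit with probability at least $\tau$, the slot is successful with probability at most
$$(1+j\tau)(1-\tau)^{j-1}\le e(1+j\tau)e^{-j\tau}.$$
Indeed, at most one of them may transmit.

**(F2)** If the members of a set transmit with probabilities at most $\bar p$, the probability that one of them succeeds is at most $\max\{1/2,\bar p\}$. If all their probabilities are at most $1/2$, an odd number of them transmit with probability at most $1/2$. Otherwise, condition on all members except one whose probability exceeds $1/2$.

**(F3)** Source $i$ succeeds with probability at most $\beta p(A_i)$. If $p(\infty)\le1/2$, it succeeds with probability at least $p(A_i)e^{-(1+p(\infty))G}$.

**(F4)** Take one event in each of $T$ slots, with probabilities $q_s<1$ given the past, and let $N$ count those that occur. For $0\le\theta<1$, the variable $\theta^N\prod_s(1-(1-\theta)q_s)^{-1}$ has mean one, where $0^0=1$. Hence
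$$\Pr\Big(N\le k,\ -\sum_s\ln(1-(1-\theta)q_s)\ge y\Big)\le\theta^{-k}e^{-y}.\tag{2}$$
If all $q_s\le\sigma$, a union bound over sets of slots gives, for $k>0$,
$$\Pr(N\ge k)\le(eT\sigma/k)^k.\tag{3}$$

**Lemma 1.** *Every monotone rule satisfies*
$$V(d)\ge\frac{1-V(d)}{D}\,e^{-\Lambda(d+n)}.\tag{4}$$
*If $p(\infty)\le1/2$, then for every $g>0$,*
$$V(d)\le d\,\pi(G\ge g)+\exp\Big(-e^{-(1+p(\infty))g}\sum_{a\le d}p(a)\Big).\tag{5}$$

*Proof.* Let $\nu(a)=\pi(A_1=a)$. By stationarity and (F3),
$$(1-\beta p(a))\nu(a)\le\nu(a+1)\le\nu(a).$$
So $\nu(1)\ge(1-V(d))/d$ and $V(d)\ge n\nu(d+n)$, which gives (4).

A violation means that source 1 fails in $d$ consecutive slots. In the $a$th of these its age is at least $a$. Either the load reaches $g$ in one of the slots, or (F3) and (2) with $k=\theta=0$ apply. This gives (5). ∎

For each class, with $\mathcal E$ as in Table I, we prove the steady-state converse in the form
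$$V(d)\to0\quad\Longrightarrow\quad\Lambda(d)\le(1+o(1))\,\mathcal E(D).\tag{6}$$
If $V(d)\to0$, then $V(d+n)\to0$. Applying (6) at $d+n$ and using (4) gives $E_{\mathcal C}\le(1+o(1))\mathcal E(D)$.

### B. Threshold-ALOHA at Steady State

Let $P_m$ be the stationary probability that $m$ sources have age at least $\Gamma$, and put $s(m)=m\tau(1-\tau)^{m-1}$. By [1, Lemma 1],
$$\frac{P_m}{P_{m-1}}=\frac{(1-s(m-1))(n-m+1)}{s(m)(\Gamma-1-n+m)},\qquad \max\{0,n-\Gamma+1\}<m\le n.\tag{7}$$

We need (7) for every $\Gamma$, so we note a direct check. Give a success pattern of the last $\Gamma-1$ slots weight $w_m$ if it leaves $m$ sources active, where $w_ms(m)=w_{m-1}(1-s(m-1))$. Appending the next slot gives an exchangeable law on $\Gamma$ slots, so these weights are stationary. Counting patterns gives (7).

**Theorem 1.** *Under (1), $E_{\mathcal T}\sim2D\ln D$, and (6) holds for $\mathcal T$.*

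*Proof.* Write $h=-\ln(1-\tau)$.

*Achievability.* Fix $\epsilon,\delta\in(0,1)$. Take $\Gamma=\lceil d/\ln D\rceil$ and $n\tau=(2-\epsilon)\ln D$. For $m\tau\ge\delta$, (7) and $m!\ge(m/e)^m$ give
$$P_m\le\frac{P_m}{P_0}\le\Big[\frac{2en\,e^{hm/2}}{m\tau\Gamma}\Big]^m\le\Big[\frac{2e\ln D}{\delta}D^{-\epsilon/2+o(1)}\Big]^m\le e^{-m}.$$
Thus $\pi(G\ge\delta)\le2e^{-\delta n/(2\ln D)}$, which makes the first term of (5) negligible. The exponent is at least $(2-\epsilon-o(1))e^{-\delta}D\ln D$. Let $\epsilon,\delta\to0$.

*Converse.* Suppose $V(d)\to0$. Since $\nu$ is constant on $\{1,\dots,\Gamma\}$, we have $\Gamma<2d$. Assume that $\mu=nh\ge(2+\epsilon)\ln D$ along a subsequence.

We have $s(j)\le\mu e^{-h(j-1)}$. Also $1-s(1)=e^{-h}$, and $1-s(j)\ge1/2$ for $j\ne1$. For $m\le0.6n$ with $P_m>0$, (7) gives
$$\frac{P_n}{P_m}\ge\frac{(n-m)!}{(4\mu d)^{n-m}}\,e^{h(n-m)(n+m-1)/2-h}\ge\Big[\frac{e^{\mu(1/2-1/n)}}{10e\mu D}\Big]^{n-m}.$$
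The bracket tends to infinity, so these values of $m$ have total probability at most $e^{-n}$. The throughput $n\nu(1)$ is therefore at most
$$e^{-n}+\mu e^{-\mu(0.6-1/n)}=o(1/D).$$
Then $1-V(d)\le d\nu(1)\to0$, a contradiction. Hence $\Lambda(d)\le dh\le(2+o(1))D\ln D$. ∎

### C. Arbitrary Initial Ages

Let $\hat V$ be the supremum of $\Pr(A_1[T]>d)$ over all initial age vectors. Define $\hat E_{\mathcal C}=\sup_{p\in\mathcal C}[-\ln\hat V]$.

**Theorem 2.** *Under (1), if $d\le T\le e^n$, then $\hat E_{\mathcal T}\sim\hat E_{\mathcal M}\sim D\ln D$.*

*Proof. Achievability.* Fix small $\epsilon,\delta>0$. Take $\Gamma=\lceil d/\ln D\rceil$ and $n\tau=(1-\epsilon)\ln D$. The $d$ slots before $T$ contain at most $2n\ln D$ successes.

Call a slot *busy* if $G\ge\delta$. By (F3), a busy slot is successful with probability at least $\delta D^{\epsilon-1}/2$. By (2) with $\theta=1/2$, the probability of $\delta d$ or more busy slots is at most
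$$2^{2n\ln D}e^{-\delta^2nD^\epsilon/4}\le e^{-n}.$$
Otherwise, a source that fails throughout is active in at least $d-\Gamma-\delta d$ slots that are not busy. By (F3) and (2),
$$\hat V\le e^{-n}+\exp\big(-(d-\Gamma-\delta d)\,\tau e^{-2\delta}\big).$$
Let $\epsilon,\delta\to0$.

*Converse.* Take monotone rules with $\hat V\to0$. Assume that $\mu=nh(d+n)\ge(1+\epsilon)\ln D$ along a subsequence, with $0<\epsilon<1$. Put $\delta=\epsilon/4$ and start all ages at $d+n+1$.

While at least $(1-\delta)n$ sources are older than $d+n$, (F1) bounds the success probability by $\sigma=D^{-1-\epsilon/3}$. For this condition to fail for the first time, more than $\delta n$ successes must occur in the preceding $d+n$ slots. By (3), this happens by time $T$ with probability at most
$$T\big(e(D+1)\sigma/\delta\big)^{\delta n}\to0.$$
By symmetry $\hat V\ge1-\delta-o(1)$, a contradiction. So $\Lambda(d+n)\le(1+o(1))D\ln D$. Since $\hat V\ge V(d)$, (4) completes the proof. ∎

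### D. Entering and Leaving Congestion

By the *cost* of an event we mean the negative logarithm of its probability. If old sources transmit with probability about $\mu/n$, clearing a fully congested network costs about $n\mu/2$. The next lemmas compare this with the cost of creating congestion. They play the role that the integral condition of [1] plays for threshold-ALOHA.

**Lemma 2.** *Let $\mathcal X,\mathcal Y$ be disjoint sets of states and let $T\ge1$ be an integer. Suppose that:*

- *from every state of $\mathcal X$, the chain reaches $\mathcal Y$ within $T$ slots with probability at least $u>0$;*
- *from every state of $\mathcal Y$, it reaches $\mathcal X$ within $S$ slots with probability at most $S\eta$, for every $S$.*

*Then $\pi(\mathcal X)\le8T\eta/u$.*

*Proof.* We may assume $0<\eta\le1/4$. Put $S=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. Let $F_t$ be the event that the stationary chain is in $\mathcal X$ at time $t$ and outside $\mathcal X$ throughout $[t+T,t+S]$. By the strong Markov property, $\Pr(F_t)\ge\pi(\mathcal X)u/2$. At most $T$ of $F_1,\dots,F_S$ can occur, so $S\pi(\mathcal X)u/2\le T$. ∎

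Call a source *young* if its initial age is at most $d$.

**Lemma 3.** *Consider monotone rules with $V(d)\to0$.*

*(i) Let $\bar d\ge d$ and $\mu=nh(\bar d)$ satisfy $\mu/\ln(\bar d/n)\to\infty$. Suppose that from every state with at least $n/2$ young sources, the following event costs at most $nB$: at some time within $3\bar d$ slots, all the young sources are older than $\bar d$. Then $B\ge(1/2-o(1))\mu$.*

*(ii) We have $nh(3d)=O(D)$. In particular, $p(3d)\to0$.*

*Proof.* See Appendix A. ∎

For achievability we use the following setting. Fix $\alpha_0>0$ and $\delta\in(0,1)$. Let $p(a)=\alpha_0/n$ for $a\le W+n$, where $W\le d$. Suppose that $\mu=np(\infty)$ tends to infinity and is at most $D$.

Given $t$ and $t-W\le s\le t$, let $H_s$ be the part of $G[s]$ due to sources with no success in $[t-W,s)$. The remaining sources have age at most $W$, so
$$H_s\le G[s]\le H_s+\alpha_0.\tag{8}$$
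Put
$$\psi_\delta(x)=-\ln\big(1-(1-\delta)^2e^{-\alpha_0}xe^{-x}\big),\qquad\Sigma=\sum_{s=t-W}^{t-1}\psi_\delta(H_s).$$

**Lemma 4.** *In this setting, let $\alpha_0+\delta<\ell\le\ln D$. Suppose there are a fixed $\gamma>0$ and a sequence $y_n\to\infty$ such that, whenever $G[s]<\ell$ throughout $[t-W,t)$:*

*(a) $H_t\ge\ell-\alpha_0$ implies $\Sigma\ge(1/2+\gamma)n\mu$;*

*(b) $H_t\ge\delta$ implies $\Sigma\ge ny_n$.*

*Then*
$$V(d)\le de^{-n}+\exp\Big(-e^{-\alpha_0-2\delta}\sum_{a\le d}p(a)\Big).$$

*Proof.* See Appendix B. ∎

The term $de^{-n}$ is negligible in our applications, because $D^2=o(n)$.

### E. The Optimal Monotone Rule

Let $\psi(x)=-\ln(1-xe^{-x})$. This is the limiting cost of one slot without a success at load $x$. Expanding the logarithm gives
$$\int_0^\infty\frac{\psi(x)}x\,dx=\sum_{j\ge1}\frac{(j-1)!}{j^{j+1}}=\kappa.\tag{9}$$
The integrand is nonincreasing. Indeed, with $z=xe^{-x}\le x$, we have $x\psi'(x)=z(1-x)/(1-z)\le z\le\psi(x)$.

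**Theorem 3.** *Under (1),*
$$E_{\mathcal M}\sim\frac{\kappa D^2}{2\ln D},$$
*and (6) holds for $\mathcal M$.*

*Proof. Achievability.* Fix $\epsilon\in(0,1)$ and a small $\delta>0$. Set
$$\alpha_0=\delta,\quad\ell=\frac1\delta,\quad b=\frac D{2\ln D},\quad\mu=2(1-\epsilon)\kappa b,\quad W=\Big\lfloor\frac d{\sqrt{\ln D}}\Big\rfloor,$$
and use the ramp
$$np(a)=\min\Big\{\mu,\ \delta\exp\frac{(a-W-n)^+}{bn}\Big\}.\tag{10}$$
Sources can only leave the sum that defines $H_s$, so $H_{s+1}\le e^{1/(bn)}H_s$.

We check the conditions of Lemma 4. If $H_t\ge\delta$, then $H_s\in[\delta/e,\ell]$ in the last $\lfloor bn\rfloor$ slots. This gives (b).

For (a), suppose $H_t\ge\ell-\delta$. If $H_s\ge\delta$ throughout the window, then $\Sigma$ is at least a constant times $W$, and $W/(n\mu)\to\infty$. Otherwise, $\ln H_s$ climbs across $[\ln\delta,\ln(\ell-\delta))$ with upward steps of at most $1/(bn)$. It therefore visits every half-open subinterval of that length, and
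$$\Sigma\ge(1-o(1))\,bn\int_\delta^{\ell-\delta}\frac{\psi_\delta(x)}x\,dx.$$
By (9) and monotone convergence, the integral exceeds $(1-\epsilon/2)\kappa$ for small $\delta$. This gives (a).

The ramp reaches its maximum at age $(1/2+o(1))d$, so $\sum_{a\le d}p(a)\ge(1/2-o(1))\mu D$. Apply Lemma 4, then let $\delta\to0$ and $\epsilon\to0$.

*Converse.* Suppose $V(d)\to0$, and put $\mu=nh(d)$. By Lemma 3(ii), $\mu=O(D)$ and $\mu\sim np(d)$. Since $\Lambda(d)\le\mu D$, we may assume $\mu\ge D/\ln^2D$. Let $t_0\le d$ be the first age at which $np(t_0)\ge\mu/\ln^2D$.

We show that congestion is cheap to create unless $t_0$ is large. Start from a state with at least $n/2$ young sources, and list the ages as $a_1\le a_2\le\cdots$. To *hold* a set of sources means that none of them succeeds. For $m\le n/2$, put
$$G_m(t)=\sum_{i\le m}p(a_i+t).$$
While the first $m$ sources are held, one of them succeeds in slot $t<t_0$ with probability at most $G_m(t)e^{-G_m(t)+p(2d)}$. So holding them for $t_0$ slots costs at most $(1+o(1))\sum_{t<t_0}\psi(G_m(t))$.

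We average over $m$ with weights $1/m$. For fixed $t$, the increments $G_m-G_{m-1}$ are nondecreasing, so $G_m/m\le G_m-G_{m-1}$. Omitting terms with $G_m=0$, we obtain from (9)
$$\sum_m\frac{\psi(G_m)}m\le\sum_m\frac{\psi(G_m)}{G_m}(G_m-G_{m-1})\le\kappa.\tag{11}$$

Let $m_0=\lceil2\ln D/p(t_0)\rceil$, so that $m_0\le nD^{-1+o(1)}$. The weights of $m\in[m_0,n/2]$ sum to at least $(1-o(1))\ln D$. By (11), some $m$ in this range has holding cost at most $(1+o(1))\kappa t_0/\ln D$.

After $t_0$ slots, each of these $m$ sources transmits with probability at least $p(t_0)$, and $mp(t_0)\ge2\ln D$. By (F1), a further $d$ slots without any success cost $O(dD^{-2}\ln D)=o(n)$. All sources are then older than $d$. Lemma 3(i), with $\bar d=d$, gives
$$\frac{t_0}n\ge(1-o(1))\frac{\mu\ln D}{2\kappa}.$$
Consequently,
$$\sum_{a\le d}p(a)\le\frac{\mu D}{\ln^2D}+\mu\Big(D-(1-o(1))\frac{\mu\ln D}{2\kappa}\Big)\le(1+o(1))\frac{\kappa D^2}{2\ln D}.$$
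The last step uses $\mu=O(D)$ in the first term and maximizes the second over $\mu$. Since $\Lambda(d)\le(1+o(1))\sum_{a\le d}p(a)$, this proves (6). ∎

### F. A Fixed Number of Thresholds

**Theorem 4.** *Under (1), for each fixed $L\ge1$,*
$$E_{\mathcal M_L}\sim C_L\,D\,(D\ln D)^{L/(L+1)},$$
*and (6) holds for $\mathcal M_L$.*

*Proof.* See Appendix C. ∎

The rules that approach this optimum start at probability $1/((2L+1)n)$. They multiply it by a common factor at ages close to $jd/(2L+1)$, for $j=1,\dots,L$.

## IV. Extension to the Oldest Source

For a class in Table I, let $D^*$ be the entry in the last column. Substitution shows that $\mathcal E(D^*)\sim\ln n$.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and a class in Table I.*

*(i) If $d\ge(1+\epsilon)nD^*$, some sequence of rules in the class has $\pi(\max_iA_i>d)\to0$.*

*(ii) If $d\le(1-\epsilon)nD^*$, no sequence of rules in the class has this property.*

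*Proof.* By monotonicity in $d$, it suffices to take $d=\lfloor(1\pm\epsilon)nD^*\rfloor$. Part (i) follows from the exponents and the bound $\pi(\max_iA_i>d)\le nV(d)$.

For (ii), suppose the property holds, and put $d'=\lfloor(1-\epsilon/2)nD^*\rfloor$. Then $V(d')\to0$, so (6) gives $e^{\Lambda(d')}=o(n)$.

Condition on the state at time $0$. Let $\zeta_i=(d'+1-A_i[0])^+$, and let $q_i[s]$ be the conditional probability that source $i$ succeeds in slot $s$. Define
$$Z_i=\mathbf 1\{i\text{ has no success in }[0,\zeta_i)\}\prod_{0\le s<\zeta_i}(1-q_i[s])^{-1}.$$
Then $\mathbb EZ_i=1$, and $Z_i\le e^{\Lambda(d')}$ by (F3). Successes of different sources in a slot are mutually exclusive, and $1-q_i-q_j\le(1-q_i)(1-q_j)$. Conditioning slot by slot therefore gives $\mathbb EZ_iZ_j\le1$ for $i\ne j$. By Chebyshev's inequality,
$$\Pr\Big(\sum_iZ_i=0\Big)\le e^{\Lambda(d')}/n\to0.$$

So with high probability some source is older than $d'$ at some time in $[0,d']$. In the two-sided stationary chain, that source was older than $d$ in the preceding $d'-d$ slots. Counting violating slots in $[-d',d']$ gives
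$$(2d'+1)\,\pi(\max_iA_i>d)\ge(1-o(1))(d'-d),$$
a contradiction. ∎

## V. Discussion

The ramp works because it limits how fast the load can grow. To become congested, the network must spend a long time at moderate loads, where successes are likely, while producing few successes. The constant $\kappa$ is the cost of this crossing. Under threshold-ALOHA, a group of sources with similar ages can become active together and pass through those loads quickly.

The results have two limitations.

First, the gain beyond $D\ln D$ comes at the expense of recovery. The proof of Theorem 2 shows that the steady-state optimal rules, started from full congestion, remain congested for $e^n$ slots with high probability. On the other hand, Appendix B shows that the ramp and staircase rules, started with all ages equal to one, keep the load below $\ell$ for $e^{n\mu/2}$ slots with high probability.

Second, we have determined only leading terms. Those of Theorems 1 and 3 cross near $D=56$, and we make no claim about which rule is better at moderate deadlines. The rules were also not tuned for average age.

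## VI. Conclusion and Future Directions

In the regime (1), threshold-ALOHA has the best violation exponent among monotone rules when recovery from arbitrary ages within $e^n$ slots is required. At steady state its exponent doubles, but other monotone rules do much better. Each added threshold raises the power of $D$, and an exponential ramp attains the optimum $\kappa D^2/(2\ln D)$.

It remains to find the optimal monotone rule for fixed $D$, and the exponents for deadlines beyond the range (1). We also do not know whether any monotone rule improves on the average age $1.4169n$ of [1].

## Appendix A: Proof of Lemma 3

*Part (i).* Fix $\delta\in(0,1/4)$, and let $N_t$ be the number of sources older than $\bar d$. Let $\mathcal X$ be the set of states with at most $\delta n$ sources older than $d$, and let $\mathcal Y=\{N\ge(1-\delta)n\}$. By Markov's inequality, $\pi(\mathcal X)\to1$. The first hypothesis of Lemma 2 holds with $T=3\bar d$ and $u=e^{-nB}$.

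For the second, write $h=h(\bar d)$. When $N_t=j$, (F1) bounds the success probability by
$$\sigma_j=(1+\mu)e^{-h(j-1)}.$$
The count $N_t$ falls by at most one per slot, and only at a success.

Put $j_1=\lceil(1-\delta)n\rceil$ and $j_0=\lfloor\delta n\rfloor$. A path from $\mathcal Y$ to $\mathcal X$ contains a passage that starts at $N=j_1$ and then stays below $j_1$ until it first reaches $j_0$. We bound the probability of such a passage starting at a given time. Let $K=\lceil\delta^{-2}\rceil$.

A passage lasting at most $K\bar d$ slots contains successes at $N=j_1,j_1-1,\dots,j_0+1$, in that order. Its probability is at most
$$\binom{K\bar d}{j_1-j_0}\prod_{j=j_0+1}^{j_1}\sigma_j\le e^{-n\mu(1/2-\delta-o(1))}.$$
Here we used $\sum_{j=j_0+1}^{j_1}(j-1)\sim(1/2-\delta)n^2$ and $\ln(\bar d/n)+\ln(1+\mu)=o(\mu)$.

In a longer passage, each of the first $K$ blocks of $\bar d$ slots ends with $N<(1-\delta)n$. Each block therefore contains more than $\delta n$ successes, all occurring while $N>j_0$. By (3), the probability is at most
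$$\Big(\frac{e\bar d\,\sigma_{j_0}}{\delta n}\Big)^{K\delta n}\le e^{-n\mu(1-o(1))}.$$

A union bound over starting times shows that Lemma 2 applies with $\eta=e^{-n\mu(1/2-\delta-o(1))}$. Thus
$$1-o(1)\le24\,\bar d\,e^{nB}\eta.$$
Since $\ln\bar d=o(n\mu)$ and $\delta$ is arbitrary, (i) follows.

*Part (ii).* As $V(3d)\le V(d)$, it is enough to prove that $V(d)\to0$ implies $nh(d)=O(D)$, and then replace $d$ by $3d$.

Suppose $nh(d)/D\to\infty$ along a subsequence. Since $h$ is bounded, there is a least $j\ge1$ with $h((j+1)d)\le2h(jd)$. Put $\bar d=jd$. Then $\mu=nh(\bar d)\ge2^{j-1}nh(d)$, so $jD=o(\mu)$.

Hold all young sources for $\bar d$ slots. During the $i$th block of $d$ slots, their ages are at most $(i+1)d$. By (F2) and the choice of $j$, the cost is at most
$$d\sum_{i=1}^j\big(\ln2+h((i+1)d)\big)\le jd\ln2+4dh(\bar d)=o(n\mu).$$
This contradicts (i). ∎

## Appendix B: Proof of Lemma 4

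Let $q_s$ be the conditional probability that a source counted in $H_s$ succeeds in slot $s$. If $G[s]<\ell$, then (F3), (8) and $\mu\ell/n\to0$ give
$$q_s\ge(1-\delta)e^{-\alpha_0}H_se^{-H_s}.$$
Each source contributes at most one such success to the window. By (2) with $\theta=\delta$ and $k=n$, for any state at time $t-W$,
$$\Pr\big(G[s]<\ell\text{ on }[t-W,t),\ \Sigma\ge y\big)\le\delta^{-n}e^{-y}.\tag{12}$$

Take $\mathcal X=\{G\ge\ell\}$ and $\mathcal Y=\{\max_iA_i\le n\}$. Starting from $\mathcal Y$, the load equals $\alpha_0$ up to time $W$. By (8), (a) and (12), the first visit to $\mathcal X$ occurs at any given later time with probability at most
$$\eta=\delta^{-n}e^{-(1/2+\gamma)n\mu}.$$

From any state, the chain reaches $\mathcal Y$ if the next $n$ slots serve all the sources in some order. Summing over the orders, this has probability at least
$$u=n!\Big(\frac{\alpha_0}n\Big)^n\Big(1-\frac{\alpha_0}n\Big)^{n^2}\Big(1-\frac\mu n\Big)^{n(n-1)/2}=e^{-(1/2+o(1))n\mu}.$$
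The last two factors bound the probabilities of silence of the served and unserved sources, respectively.

Lemma 2 gives $\pi(G\ge\ell)\le e^{-\gamma n\mu/2}$. Using (8), (b) and (12) in the stationary chain,
$$\pi(G\ge\alpha_0+\delta)\le We^{-\gamma n\mu/2}+\delta^{-n}e^{-ny_n}\le e^{-n}.$$
Now apply (5) with $g=\alpha_0+\delta$. ∎

## Appendix C: Proof of Theorem 4

Write $R=(D\ln D)^{1/(L+1)}$. The claimed exponent is $C_LDR^L$.

### Achievability

Fix $\epsilon\in(0,1)$ and $\delta\in(0,1)$ with $(1-\delta)^2>1-\epsilon$. Set
$$\alpha_0=\frac1{2L+1},\qquad W=\lfloor\alpha_0d\rfloor,\qquad\ell=\frac{\ln D}{L+1},\qquad\rho^{L+1}=2(1-\epsilon)e^{-\alpha_0}D\ell.$$
Let $np(a)=\alpha_0\rho^{k(a)}$, where $k(a)$ counts the $j\in\{1,\dots,L\}$ with $a>n+jW$. Thus $\mu=\alpha_0\rho^L$.

A source crosses at most one threshold in $W$ slots, so $H_s\ge H_t/\rho$ throughout the window. The function $xe^{-x}$ attains its minimum over an interval at an endpoint, and $e^\ell=o(\rho)$. So if $H_t\ge\ell-\alpha_0$, then
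$$\Sigma\ge(1-o(1))(1-\delta)^2e^{-\alpha_0}\frac{W\ell}\rho=(1-o(1))\frac{(1-\delta)^2}{1-\epsilon}\cdot\frac{n\mu}2.$$
This is condition (a) of Lemma 4. If $H_t\ge\delta$, the same argument bounds $\Sigma$ below by a constant times $W/\rho$. Since $W/(n\rho)\to\infty$, condition (b) holds too.

Lemma 4 gives an exponent of at least
$$(1-o(1))\,e^{-\alpha_0-2\delta}\,\alpha_0\rho^L\,\frac{(L+1)D}{2L+1}.$$
Letting $\delta\to0$ and $\epsilon\to0$ gives $(1-o(1))C_LDR^L$.

### Converse

Suppose $V(d)\to0$. Split $\{1,\dots,d\}$ into $L+1$ nonempty consecutive intervals on which $p$ is constant. Let their lengths be $\omega_0d,\dots,\omega_Ld$, and let the values of $np$ on them be $\alpha_0\le\dots\le\alpha_L$. Put
$$Q_j=D\sum_{i\le j}\omega_i\alpha_i.$$
By Lemma 3(ii),
$$\mu=nh(d)\sim\alpha_L,\qquad\beta\le(1+o(1))e^{-\alpha_0},\qquad\Lambda(d)\le(1+o(1))\beta Q_L.\tag{13}$$

It is enough to consider subsequences on which $\Lambda(d)\ge cDR^L$ for some $c>0$. On these, $\beta\alpha_L\ge cR^L/2$. Now set
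$$\ell=\frac{\ln D}{L+1}+\ln\ln D,$$
so that $D\ell e^{-\ell}=o(\mu)$.

*Step 1: a bound on each jump.* We claim that for $0\le j<L$,
$$\alpha_{j+1}\le(2+o(1))\frac{\beta\ell Q_j}\mu+O\Big(\frac D\mu\Big)+\ell^2(1+\beta\alpha_j).\tag{14}$$
We may assume $\alpha_{j+1}>\ell^2(1+\beta\alpha_j)$. Let $m=\lceil n\ell/\alpha_{j+1}\rceil$. Then $m\sim n\ell/\alpha_{j+1}$ and $m=o(n)$.

Take a state with at least $n/2$ young sources, and list their ages as $a_1\ge a_2\ge\cdots$. Let $i_0$ minimize $a_i+8Di$. Comparison with $i=1$ gives $i_0\le n/8+1$. Minimality gives
$$a_{i_0}-a_{i_0+k}\le8Dk\qquad(0\le k<m).\tag{15}$$
Hold the sources $i_0,\dots,i_0+m-1$. Call one of them *promoted* once its age lies beyond interval $j$. There are three stages.

1. Before the first promotion, a held source succeeds in a slot with probability at most $\beta m\alpha_j/n\le2/\ell$. By (F3), the success probabilities over this stage sum to at most $\beta mQ_j$. The cost is at most $(1+o(1))\beta mQ_j$.
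2. By (15), at least $s/(8D)$ sources are promoted $s$ slots after the first promotion, for $0\le s\le8Dm$. By (F1) and (F2), a held source then succeeds with probability at most $\min\{1/2,\,e(1+v)e^{-v}\}$, where $v=s\alpha_{j+1}/(8Dn)$. Summing over $s$, the cost until all are promoted is $O(nD/\alpha_{j+1})$.
3. By (F1), a further $d$ slots without any success cost $O(d\ell e^{-\ell})=o(n\mu)$.

These stages take at most $3d$ slots and leave every source older than $d$. Lemma 3(i) gives
$$(1/2-o(1))\mu\le\frac{(1+o(1))\beta\ell Q_j+O(D)}{\alpha_{j+1}},$$
which proves (14).

*Step 2: optimization.* Put $x_j=\alpha_j/R^j$. Then $x_L\ge c/2$ and $D/\mu=o(R)$. Dividing (14) by $R^{j+1}$ gives
$$x_{j+1}\le\frac{(2+o(1))\beta}{(L+1)x_L}\sum_{i\le j}\omega_ix_iR^{i-j}+o(1+\beta x_j).$$
By (13), $\beta x_0$ is bounded. By induction, so are $x_1,\dots,x_L$. Since $\beta x_L\ge c/2$, $\beta$ is bounded below, and hence $x_0=\alpha_0$ is bounded as well.

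Pass to a subsequence on which all the $x_j$ and $\omega_j$ converge, and use the same symbols for their limits. Then
$$x_{j+1}\le\frac{2e^{-x_0}\omega_jx_j}{(L+1)x_L},\qquad\text{so}\qquad x_L^{L+1}\le x_0\Big(\frac{2e^{-x_0}}{L+1}\Big)^L\prod_{j<L}\omega_j.$$
By (13), $\limsup\Lambda(d)/(DR^L)\le e^{-x_0}\omega_Lx_L$. Finally,
$$\big(e^{-x_0}\omega_Lx_L\big)^{L+1}\le x_0e^{-(2L+1)x_0}\Big(\frac2{L+1}\Big)^L\omega_L^{L+1}\prod_{j<L}\omega_j\le\frac{2^L(L+1)}{e(2L+1)^{2L+2}}=C_L^{L+1}.$$
The second inequality uses $xe^{-(2L+1)x}\le1/(e(2L+1))$ and the weighted arithmetic–geometric mean inequality with $\sum_j\omega_j=1$. This proves (6). ∎
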